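# A Counting Proof of the Sure Screening Property for Model-Free Conditional Independence Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Liu, Li and Li (2017) proposed to screen ultrahigh dimensional predictors, given an exposure variable, with an index of Cramér–von Mises type, and showed that the procedure has the sure screening property. This paper gives a simpler proof of their theorem. We write the estimated index as a single average over 5-tuples of observations and bound its powers by counting repeated indices. The proof has three features. (a) It uses only independence, the union bound and Markov's inequality; (b) it treats the estimator directly, with no decomposition of the error and no correction for bias; and (c) it applies unchanged to multivariate and categorical data. The resulting bound is explicit and stronger than the original one, and it also yields ranking consistency.

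**Keywords:** Conditional feature screening; Moment method; Ranking consistency; Sure screening; V-statistic

## 1 Introduction

A screening procedure estimates a utility for each of $p$ predictors from $n$ observations and discards the predictors whose estimated utility is small. Following Fan and Lv (2008), the procedure has the sure screening property if it retains every active predictor with probability tending to one. Since $p$ may grow exponentially in a power of $n$, this calls for an exponential tail bound on each estimated utility.

Wang, Liu, Li and Li (2017) introduced a utility, denoted MC, for screening in the presence of an exposure variable, and named the resulting procedure MC-SCIS. Their main result, Theorem 2.1, is its sure screening property. Their proof splits the estimation error into five parts, one controlled by Hoeffding's inequality and four by Bernstein's inequality.

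Two other routes are standard for utilities of this kind. Li, Zhong and Zhu (2012) and Liu, Ke, Liu and Li (2022) treated distance correlation and projection correlation through exponential inequalities for U-statistics, which go back to Hoeffding (1963). Chen, Peng and Zhou (2026) treated a rank correlation through the bounded difference inequality (McDiarmid, 1989). Both routes can be adapted to MC. Each rests on a general concentration theorem, and each needs a further step because the estimator is biased.

The proof given here needs neither a concentration theorem nor a bias step. It combines two existing ideas. The first is the kernel of order five of Hoeffding (1948), into which we insert indicators for the exposure variable. The second is to bound a high power of a nonnegative sum one factor at a time and then apply Markov's inequality. Janson, Oleszkiewicz and Ruciński (2004) did this for subgraph counts. Hązła and Holenstein (2015, Sections 2 and 3) used it for a short proof of the Chernoff bound, and their argument is the closest to ours. Related product-moment arguments appear in Schmidt, Siegel and Srinivasan (1995), Impagliazzo and Kabanets (2010), and Saks, Srinivasan and Valieva (2026).

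Our contribution is to observe that this method removes both obstacles in the screening theorem at once. The estimator is biased because an index can repeat within a tuple, and its summands are dependent because an index can repeat between tuples. One count covers both kinds of repetition.

Section 2 recalls the procedure and states the theorems. Section 3 compares the proof with the other routes, and Section 4 summarizes. Complete proofs are in the Appendix.

## 2 The screening procedure and its properties

### 2.1 The MC index

For $t=(y,x,z)$ and $u=(u_1,u_2,u_3)$ in $\mathbb R^3$, put
$$
A_t(u)=I(u_1\le y),\qquad B_t(u)=I(u_2\le x),\qquad C_t(u)=I(u_3\le z).
$$
For a probability distribution $Q$ on $\mathbb R^3$, write $Q(f)=\int f\,dQ$ and define
$$
\Delta_Q(t)=Q(A_tB_tC_t)\,Q(C_t)-Q(A_tC_t)\,Q(B_tC_t),\qquad
\mathrm{MC}(Q)=\int \Delta_Q(t)^2\,dQ(t). \tag{2.1}
$$
If $Q$ is the law of $(Y,X,Z)$, then $\Delta_Q=F_{Y,X,Z}F_Z-F_{Y,Z}F_{X,Z}$ in terms of distribution functions, and $\mathrm{MC}(Q)$ is the index $\mathrm{MC}(Y,X\mid Z)$ in equation (2.2) of Wang et al. (2017). If $Q$ is the empirical distribution of a sample, then $\mathrm{MC}(Q)$ is the estimator in their equation (2.4).

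### 2.2 Sure screening and ranking consistency

Consider $n$ independent copies of $(Y,X_1,\dots,X_p,Z)$, where $Y$ is the response, the $X_k$ are predictors and $Z$ is the exposure variable. Their joint law is arbitrary, and both it and $p$ may depend on $n$. Let $w_k$ be the value of MC at the law of $(Y,X_k,Z)$, and let $\hat w_k$ be its value at the corresponding empirical distribution.

Let $\mathcal D$ be the set of active indices, that is, those $k$ for which the conditional law of $Y$ given $(Z,X_1,\dots,X_p)$ depends on $X_k$. Write $s_n=|\mathcal D|$ and $\mathcal I=\{1,\dots,p\}\setminus\mathcal D$. The proofs use only that $\mathcal D$ is nonrandom. For constants $c>0$ and $0\le\tau\le 1/2$, the selected set is
$$
\hat{\mathcal D}_*=\{k:\hat w_k\ge cn^{-\tau}\},
$$
and the signal condition is
$$
\min_{k\in\mathcal D}w_k\ge 2cn^{-\tau}. \tag{C1}
$$

**Theorem 2.1. [Sure Screening Property]** *Let $b=c^2/25$ and $n\ge1$.*

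*(a) With no further condition,*
$$
P\Big(\max_{1\le k\le p}|\hat w_k-w_k|>cn^{-\tau}\Big)\le 4p\exp(-bn^{1-2\tau}). \tag{2.2}
$$

*(b) If (C1) holds, then*
$$
P(\mathcal D\subseteq\hat{\mathcal D}_*)\ge 1-4s_n\exp(-bn^{1-2\tau}). \tag{2.3}
$$

This contains Theorem 2.1 of Wang et al. (2017), which asserts these bounds for some $b>0$ with a factor $O(8n+2)$ in place of $4$. The value of $b$ given in their proof is less than $c^2/162$.

For ranking consistency, suppose that for some $c_1>0$,
$$
\liminf_{n\to\infty}\Big(\min_{k\in\mathcal D}w_k-\max_{k\in\mathcal I}w_k\Big)\ge c_1. \tag{C2}
$$
This is their Condition (C2) along the sequence $p=p_n$. Their display has a minimum over $\mathcal I$, but their proof uses the maximum.

**Theorem 2.2. [Ranking Consistency Property]** *If (C2) holds and $p=O(e^{an})$ for some $a<c_1^2/100$, then*
$$
\liminf_{n\to\infty}\Big(\min_{k\in\mathcal D}\hat w_k-\max_{k\in\mathcal I}\hat w_k\Big)>0\quad\text{almost surely.} \tag{2.4}
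$$

The original statement requires $a<b\{c_1/(4c)\}^2$. This threshold equals $c_1^2/400$ for our $b$ and is smaller for theirs, so that statement is also covered.

### 2.3 Some extensions

The proofs use only that $A_t(u)$, $B_t(u)$ and $C_t(u)$ are measurable in $(t,u)$ and take values in $\{0,1\}$. For vector-valued variables, read the inequalities coordinatewise. For a categorical variable, replace the inequality by an equality. For screening without an exposure variable, take $C_t\equiv1$. In each case Theorems 2.1 and 2.2 hold with the same constants, whatever the dimensions or the number of categories.

## 3 Comparison with other proofs

Each route reduces the theorem to a tail bound for a single $\hat w_k-w_k$. We know of no later proof written for the MC index itself, so we compare with the original proof and with adaptations of the two standard routes. Pitcan (2017, Section 3) discusses the latter two for general bounded kernels.

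| Route | Source of the exponential bound | Additional work |
|---|---|---|
| Wang et al. (2017) | Hoeffding's and Bernstein's inequalities | Split the error into five parts; take a union bound over $n$ evaluation points |
| U-statistics | Averaging block means over permutations, Jensen's inequality, Hoeffding's lemma, exponential Markov inequality | Find a kernel; remove tuples with repeated entries and absorb the error |
| Bounded differences | Martingale decomposition, conditional Hoeffding lemma, exponential Markov inequality | Bound the effect of changing one observation; bound and absorb the bias |
| This paper | One count and Markov's inequality | Find a kernel |

The two standard routes are also short if their concentration theorems are quoted without proof. They too remove the factor $8n+2$, and the U-statistic route can give a larger $b$ than ours. The advantage of the present route is that the whole argument, concentration included, consists of the three short steps of Lemma 5.1.

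## 4 Summary

The sure screening and ranking consistency properties of MC-SCIS follow from one algebraic identity and one bound on the proportion of tuples containing a repeated index. No assumption on the distribution of the data is needed beyond the signal conditions, and ties need no special treatment.

## 5 Appendix

Both theorems follow from one lemma.

**Lemma 5.1.** *For every $k$, every $n\ge1$ and every $\varepsilon>0$,*
$$
P(|\hat w_k-w_k|\ge\varepsilon)\le 4\exp(-n\varepsilon^2/25).
$$

*Proof.* Let $W_1,\dots,W_n$ be the observed copies of $(Y,X_k,Z)$, and fix a sign $\sigma\in\{-1,1\}$. It suffices to show that $P\{\sigma(\hat w_k-w_k)\ge\varepsilon\}\le 2\exp(-n\varepsilon^2/25)$.

*Step 1: The estimator is a single average.* Put
$$
\phi_t(u,v)=\{A_t(u)-A_t(v)\}\{B_t(u)-B_t(v)\}\,C_t(u)C_t(v)\in\{-1,0,1\}.
$$
Multiplying out gives $\iint\phi_t\,dQ\,dQ=2\Delta_Q(t)$ for every distribution $Q$. Hence the function
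$$
h(t,u,v,u',v')=\tfrac12\{1+\sigma\,\phi_t(u,v)\,\phi_t(u',v')\}
$$
takes values in $[0,1]$ and satisfies $\int h\,dQ^{\otimes5}=\frac12+2\sigma\,\mathrm{MC}(Q)$.

For $\mathbf i=(i_1,\dots,i_5)\in\{1,\dots,n\}^5$, write $h_{\mathbf i}=h(W_{i_1},\dots,W_{i_5})$. Taking $Q$ to be the empirical distribution gives
$$
V:=n^{-5}\sum_{\mathbf i}h_{\mathbf i}=\tfrac12+2\sigma\hat w_k .
$$
Taking $Q$ to be the true law shows that $\theta:=\frac12+2\sigma w_k$ lies in $[0,1]$, and that $Eh_{\mathbf i}=\theta$ whenever the entries of $\mathbf i$ are distinct.

*Step 2: Count repeated indices.* We claim that for every integer $m\ge0$,
$$
EV^m\le(\theta+25m/n)^m. \tag{5.1}
$$
For $m=0$ both sides are $1$, so let $m\ge1$. The power $V^{m-1}$ is the average of the products $T=h_{\mathbf j_1}\cdots h_{\mathbf j_{m-1}}\ge0$ over all choices of the tuples $\mathbf j_1,\dots,\mathbf j_{m-1}$. Fix one choice, and call $\mathbf i$ *fresh* if its entries are distinct and occur in none of these tuples.

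To be fresh, each of the five entries of $\mathbf i$ must avoid fewer than $5m$ values: the at most $5(m-1)$ indices in $T$ and the earlier entries of $\mathbf i$. The proportion of tuples that are not fresh is therefore at most $5\cdot5m/n$.

If $\mathbf i$ is fresh, then $E(Th_{\mathbf i})=\theta\,ET$ by independence. Otherwise $E(Th_{\mathbf i})\le ET$, since $h\le1$. Averaging first over $\mathbf i$ and then over $T$ gives
$$
EV^m\le(\theta+25m/n)\,EV^{m-1},
$$
and (5.1) follows by induction.

*Step 3: Apply Markov's inequality.* The event $\{\sigma(\hat w_k-w_k)\ge\varepsilon\}$ equals $\{V\ge\theta+2\varepsilon\}$. Since $V\le1$, we may assume $\theta+2\varepsilon\le1$, and in particular $\varepsilon\le1/2$. Take $m=\lfloor n\varepsilon/25\rfloor$, so that $25m/n\le\varepsilon$ and $m+1>n\varepsilon/25$. By (5.1),
$$
P(V\ge\theta+2\varepsilon)\le\Big(\frac{\theta+\varepsilon}{\theta+2\varepsilon}\Big)^m
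\le(1-\varepsilon)^m\le2(1-\varepsilon)^{m+1}\le2\exp(-n\varepsilon^2/25).\qquad\square
$$

**Proof of Theorem 2.1.** Apply Lemma 5.1 with $\varepsilon=cn^{-\tau}$. Summing over $1\le k\le p$ gives (2.2). Under (C1), any $k\in\mathcal D\setminus\hat{\mathcal D}_*$ satisfies $w_k-\hat w_k>cn^{-\tau}$, so summing over $k\in\mathcal D$ gives (2.3). $\square$

**Proof of Theorem 2.2.** Choose $\varepsilon\in(0,c_1/2)$ with $\varepsilon^2/25>a$. By Lemma 5.1,
$$
\sum_n P\Big(\max_{1\le k\le p}|\hat w_k-w_k|\ge\varepsilon\Big)\le\sum_n4p\exp(-n\varepsilon^2/25)<\infty .
$$
By the Borel–Cantelli lemma, almost surely $\max_k|\hat w_k-w_k|<\varepsilon$ for all large $n$. Condition (C2) then shows that the left side of (2.4) is at least $c_1-2\varepsilon>0$. $\square$
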